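# THE COST OF DIMENSION IN GRADIENT ESTIMATION VIA COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many black-box simulation runs are needed, in expectation and in the worst case, to estimate a $d$-dimensional gradient using common random numbers when the output may jump. We assume that the $p$'th derivative of the objective is bounded in Euclidean operator norm, with $p\ge2$. We also assume that changing one parameter by $h$ produces an output difference with second moment $O(h)$. Coordinate finite differences then reach a small mean square error $\varepsilon$ with order $d^{2+1/(2p-2)}\varepsilon^{-(2p-1)/(2p-2)}$ runs, and we show that no procedure does better.

Suppose that the first absolute moment of the difference is also $O(h)$, as one expects in a discrete-event system. We prove that the optimal power of $d$ then falls to exactly $3/2$, once $\varepsilon$ is below a suitable negative power of $d$. The upper bound comes from a branching estimator, and the lower bound from a Poisson system of balls. No such gain is possible if the runs on each stream are fixed before that stream is observed. The same powers govern the location of a strongly convex minimum on the unit ball.

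## 1. INTRODUCTION

Rerunning a simulation on the same random numbers is the standard way to improve a finite-difference estimator. The resulting powers of the sample size are well understood, even when the output is discontinuous in the parameters. Our subject is the way the effort must grow with the number of parameters.

Let $Y(\theta)$ be the cost produced by one stream of random numbers at the parameter $\theta\in\mathbb R^d$, and let
$$\alpha(\theta)=EY(\theta).$$
GLYNN (1989, Section 2.3) observed that, in a discrete-event system, a parameter change of size $h$ typically reorders the events with probability of order $h$. The cost then moves by an amount of order one, and otherwise by an amount of order $h$. The difference therefore has second moment of order $h$. From this he derived the rates $n^{-1/3}$ for forward differences and $n^{-2/5}$ for central differences. His Section 5 identifies the price of dimension: one observation of the gradient takes $d+1$ or $2d$ runs, and higher-order formulas take more.

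The same description implies that the *first* absolute moment of the difference is of order $h$. This fact plays no part in Glynn's theorems. We show that it changes the best possible power of $d$.

Consider, for instance, an objective whose third derivative is bounded in operator norm, and a budget of $n\ge d^5$ expected runs. Under the second-moment hypothesis alone, the best worst-case root mean square error is of order $d^{9/10}n^{-2/5}$, and coordinate differences attain it. With the first-moment hypothesis added, it is of order $d^{3/5}n^{-2/5}$. We assume no sparsity or monotonicity, and no access to the inside of the simulation.

Section 2 states the hypotheses and the convergence rates, and compares them with earlier work. Section 3 constructs the estimator, which observes all $d$ partial derivatives with an expected number of runs that stays bounded as the increment shrinks. Section 4 describes the examples that give the lower bounds. Section 5 carries the results over to optimization. The proofs are collected in the Appendix.

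## 2. MINIMAX CONVERGENCE RATES

### 2.1 Systems and Procedures

Fix an integer $p\ge2$ and put
$$\gamma=\frac{2p-2}{2p-1}.$$
We write $|\cdot|$ for the Euclidean norm. The norm $\|D^k\alpha\|$ is the supremum of $|D^k\alpha(\theta)[u_1,\dots,u_k]|$ over $\theta$ and over unit vectors $u_1,\dots,u_k$. Unless we say otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $p$.

A *system* is a jointly measurable random function $Y$ on $\mathbb R^d$ with $E|Y(\theta)|<\infty$. We use the following hypotheses, for all $\theta\in\mathbb R^d$ and $0<h\le1$.

(2.1)

i) $\alpha$ is $p$ times continuously differentiable and $\|D^p\alpha\|\le1$;

ii) $E|Y(\theta+he)-Y(\theta)|^2\le h$;

iii) $E|Y(\theta+he)-Y(\theta)|\le h$.

Let $\mathcal V$ be the class of systems that satisfy i), and satisfy ii) for the coordinate vectors $e=e_1,\dots,e_d$. Let $\mathcal D\subset\mathcal V$ consist of those that also satisfy iii) for these vectors. We obtain smaller classes $\mathcal V^\circ$ and $\mathcal D^\circ$ by requiring the same inequalities for every unit vector $e$.

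The *streams* $Y_1,Y_2,\dots$ are i.i.d. copies of $Y$. A *run* selects $j$ and $\theta$ and returns $Y_j(\theta)$. A *procedure* chooses each run from the earlier outputs and its own randomization, and eventually stops with an estimate $\hat g$. It has *budget* $n$ if its expected number of runs is at most $n$ for every system under consideration. The procedure may reuse a stream, but cannot see or select the random numbers in it.

A *batch procedure* takes the streams in order, and fixes all the runs on a stream before seeing any output from that stream. The number and location of these runs may depend on earlier streams. The usual finite-difference and simultaneous perturbation methods are of this kind.

For a class $\mathcal C$, set
$$R(\mathcal C)=\inf\ \sup_{Y\in\mathcal C}E|\hat g-\nabla\alpha(0)|^2,$$
where the infimum is over procedures with budget $n$. Define $R_b(\mathcal C)$ in the same way for batch procedures.

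### 2.2 Where Finite Differences Cannot Be Improved

For a function $F$ of the increment $s$, define the extrapolation
$$\bar F(s)=\sum_{\ell=1}^{p-1}(-1)^{\ell+1}\binom{p-1}{\ell}F(\ell s).\tag{2.2}$$
If $F$ is a polynomial of degree at most $p-2$, then $\bar F(s)=F(0)$. Throughout, $X$ is uniform on $\{-1,1\}^d$ and independent of $Y$. Put
$$F_i(s)=\frac{Y(\theta+se_i)-Y(\theta)}{s},\qquad H(s)=\frac{Y(\theta+sX)-Y(\theta)}{s}\,X.$$
The vector $\bar F$ is the difference formula of GLYNN (1989, Section 2.4), applied to each coordinate on a common stream. The vector $\bar H$ is a higher-order form of the simultaneous perturbation estimator of SPALL (1992). Averages of these two estimators give the upper bounds in our first result.

(2.3) **THEOREM.** Let $n\ge d^2$. Then:

a) $R(\mathcal V)\asymp R_b(\mathcal V)\asymp R_b(\mathcal D)\asymp d\,(d/n)^\gamma$;

b) $R(\mathcal V^\circ)\asymp R_b(\mathcal V^\circ)\asymp R_b(\mathcal D^\circ)\asymp(d^2/n)^\gamma$.

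Any improvement must therefore use more than (2.1) i) and ii). If it uses iii), it must also respond to a stream's outputs while that stream is still in use.

### 2.3 The Optimal Rate Under a First-Moment Hypothesis

Our main result says how much these two ingredients achieve together.

(2.4) **THEOREM.** Let $n\ge d^2$. For every integer $L$ with $1\le L\le d$,
$$c\left[\Big(\frac{d^{3/2}}{n}\Big)^{\gamma}+\frac{d^2}{n}\right]\le R(\mathcal D^\circ)\le R(\mathcal D)\le C\left[\Big(\frac{Ld^{3/2}}{n}\Big)^{\gamma}+\frac{L^2d^{2+1/L}}{n}\right].$$
Consequently:

a) if $\delta>0$ and $n\ge d^{p+1+\delta}$, then $R(\mathcal D^\circ)\asymp R(\mathcal D)\asymp(d^{3/2}/n)^\gamma$, with constants depending only on $p$ and $\delta$;

b) for every $n\ge d^2$, the lower bound is sharp within a factor $C\log^2(2d)$.

We do not determine whether the logarithmic factor in b) is needed.

For sufficiently small $\varepsilon$, the budget required for mean square error $\varepsilon$ is thus of order $\varepsilon^{-1/\gamma}$ times the following factor.

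| Moment hypotheses and procedures | Coordinate directions | All directions |
|---|---|---|
| ii) only, any procedure | $d^{2+1/(2p-2)}$ | $d^2$ |
| ii) and iii), batch procedures | $d^{2+1/(2p-2)}$ | $d^2$ |
| ii) and iii), any procedure | $d^{3/2}$ | $d^{3/2}$ |

When $p=2$, the saving over coordinate differences is a full factor of $d$. Part a) then gives a mean square error of order $n^{-2/3}$ per coordinate. This is what Glynn's forward difference achieves when the entire budget is spent on a single partial derivative.

For $p\ge3$, the lower bound is caused by the cost of examining a stream. If one run disclosed the whole function $Y_j$, coordinate differences would have mean square error $O(dn^{-\gamma})$, which is smaller than our lower bound by a power of $d$.

The powers of $n$ are classical. Besides GLYNN (1989), see L'ECUYER and YIN (1998) and DAI (2015). KLEINMAN, SPALL and NAIMAN (1999) treat simultaneous perturbation with common random numbers for smooth sample paths. For independent outputs, LAM, LI and ZHANG (2021) prove minimax bounds for gradient estimation. Also for independent outputs, LOGINOV et al. (2026) and ZHANG et al. (2026) show that $d^2$ is the sharp factor for strongly convex optimization under higher-order operator-norm smoothness.

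The closest work is CAO et al. (2026), who study strongly convex optimization from coupled pairs of runs. In the case corresponding to $p=3$ and a variance bound of order $h$ in every direction, their classical bounds on the number of runs are $\Omega(d^{3/4}\varepsilon^{-5/4})$ and $O(d^2\varepsilon^{-5/4})$. Section 5 shows that $d^2$ is the correct factor in their setting, and that $d^{3/2}$ is the correct one on $\mathcal D^\circ$ and $\mathcal D$.

## 3. A BRANCHING DIFFERENCE ESTIMATOR

Under (2.1) iii), most streams show no large change when $\theta$ moves a little. We would like to abandon these streams after two runs, and search the others for the coordinates responsible for the change. The difficulty is that changes can cancel, so equal outputs at two points do not show that nothing happened between them. The following search compensates for this exactly.

### 3.1 The Search on a Cube

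Fix $L\ge1$ and let $b=\lceil d^{1/L}\rceil$. Take a rooted tree of depth $L$ whose nodes are labeled by nonempty blocks of coordinates. The root is $\{1,\dots,d\}$, each node of depth less than $L$ is partitioned by at most $b$ children, and the nodes of depth $L$ are singletons. Such a tree exists because $b^L\ge d$.

Let $f:\{-1,1\}^d\to\mathbb Z$. Write $\Delta_if(x)$ for the value of $f$ with $x_i$ set to $1$, minus its value with $x_i$ set to $-1$. Let $I(x,z)$ be the set of integers $t$ such that exactly one of $f(x)$ and $f(z)$ exceeds $t$. This set has $|f(x)-f(z)|$ elements.

A *trial* $(B,x,J)$ is specified by a node $B$, a point $x$ at which $f$ is already known, and a set $J$ of integers. It proceeds as follows.

1. Obtain $z$ from $x$ by redrawing the coordinates in $B$ independently and uniformly. Evaluate $f(z)$.
2. Put $J'=J\cap I(x,z)$. If $J'$ is empty, the trial ends.
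3. If $B=\{i\}$ has depth $L$, add $|J'|\operatorname{sgn}\Delta_if(x)$ to $S_i$. (Here $z_i=-x_i$, so the sign is known.)
4. If $B$ has smaller depth, start the two trials $(B',x,J')$ and $(B',z,J')$ for each child $B'$ of $B$.

To begin, set $S=0$, evaluate $f(X)$, and start one trial at the root with $x=X$ and $J=\mathbb Z$.

(3.1) **THEOREM.** For every $f:\{-1,1\}^d\to\mathbb Z$ and every $i$:

a) $ES_i=E[X_if(X)]$;

b) $ES_i^2\le\frac{L+1}{2}E[\Delta_if(X)^2]$;

c) the expected number of evaluations is at most $2+bL\sum_{j}E|\Delta_jf(X)|$.

The reason for a) is that if two points lie on opposite sides of a level $t$, then any third point is opposite to exactly one of them. Branching from *both* ends of each surviving pair therefore gives every pair at the next depth its correct total weight.

Splitting groups of factors is the idea behind the sequential bifurcation method of BETTONVIL and KLEIJNEN (1997), which assumes known signs to prevent cancellation. Testing a block by redrawing it is used by FISCHER et al. (2004). CHAKRABARTY and SESHADHRI (2018) find influential edges by bisecting a random walk. Theorem 3.1 adds exact unbiasedness and a second-moment bound for each coordinate, for arbitrary integer-valued $f$.

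### 3.2 Application to a Simulation

Take a fresh stream $Y$, an independent $U$ uniform on $[0,1]$, and an increment $0<s\le1/2$. Apply the search to
$$f(x)=\lfloor Y(\theta+sx)+U\rfloor,$$
and set $G(s)=S/s$. The rounding preserves the mean and turns small continuous changes into rare unit jumps.

(3.2) **COROLLARY.** For a system in $\mathcal D$,
$$EG(s)=\frac{E[X\alpha(\theta+sX)]}{s},\qquad EG_i(s)^2\le\frac{2(L+1)}{s},$$
and the expected number of runs is at most $2+2bLds$.

Thus $G$ has the same mean as the simultaneous perturbation estimator $H$, and its cost tends to two runs as $s\to0$. For fixed $L$, its second-moment bound is of the same order as that of the coordinate estimator $F$.

Since all coordinates move at once, the bias is governed by the length $r=s\sqrt d$ of the perturbation. We will see that $\bar G(s)$ has bias $O(r^{p-1})$. Its second moment is $O(Ld/s)=O(Ld^{3/2}/r)$, which accounts for the power $3/2$.

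## 4. EXAMPLES GIVING THE LOWER BOUNDS

Each example is a family of systems indexed by $v\in\{-1,1\}^d$, with objectives $\alpha_v$. In each family, $\nabla\alpha_v(0)=\tau v$ for some $\tau>0$. Call the family *confusable* for a given procedure if the output $\hat g$ of that procedure satisfies
$$\max_vE_v|\hat g-tv|^2\ge dt^2/2\qquad\text{for every }t>0.\tag{4.1}$$
Taking $t=\tau$ gives a lower bound for gradient estimation. Another value of $t$ will serve for optimization.

We use a small constant $0<\eta\le1/6$ and the maps
$$\Psi_1(y)=(\sin y_1,\dots,\sin y_d),\qquad\Psi_2(y)=\frac{y}{\sqrt{1+|y|^2}}.$$
An *increment* means $Y(\theta+he)-Y(\theta)$ with $0<h\le1$.

### 4.1 A Poisson System

Let $\Omega_r$ be the volume of a ball of radius $r$ in $\mathbb R^d$. A stream generates a Poisson process on $\mathbb R^d$ with intensity
$$\lambda_v(z)=\frac{\eta}{\Omega_r\sqrt d}\Big(2r+r^p\langle v,\Psi_2(z/r)\rangle\Big).$$
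Let $Y(\theta)$ be the number of its points within distance $r$ of $\theta$. The output is integer-valued and changes only by jumps.

(4.2) **PROPOSITION.** Let $n\ge d^{p+1}$ and $r^{2p-1}=d^{3/2}/(8n)$. Then $\lambda_v>0$, and:

a) $\|D^k\alpha_v\|\le C\eta$ for $2\le k\le p$, and the first two absolute moments of an increment in any direction are at most $12\eta h$;

b) $d\tau^2=\eta^2r^{2p-2}/2$;

c) the family is confusable for every procedure with budget $n$.

A displacement of length $h$ replaces a fraction $O(h\sqrt d/r)$ of a ball. (This fact also underlies the random partitions of CHARIKAR et al. (1998).) Hypothesis iii) therefore permits about $r/\sqrt d$ points per ball. The proof shows that, at this density, even a procedure that is told the exact location of every point it finds cannot improve on the power $3/2$.

### 4.2 Gaussian Systems

Let $Z$ be standard normal in $\mathbb R^d$, and let $\xi$ be an independent Bernoulli variable with mean $\rho$. Set
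$$Y(\theta)=\eta a\,\xi\,\langle Z+\mu v,\Psi(\theta/r)\rangle.\tag{4.3}$$
We take either $\Psi=\Psi_1$ and $\nu=1$, or $\Psi=\Psi_2$ and $\nu=\sqrt d$. Put $r_0=(d\nu^2/(4n))^{1/(2p-1)}$, and consider three choices of the parameters.

| Case | $r$ | $a$ | $\rho$ | $\mu$ |
|---|---|---|---|---|
| A | $r_0$ | $1$ | $r_0$ | $r_0^{p-1}/\nu$ |
| B | $r_0$ | $r_0^{1/2}$ | $1$ | $r_0^{p-1/2}/\nu$ |
| C | $1$ | $1$ | $1$ | $(d/(4n))^{1/2}$ |

(4.4) **PROPOSITION.** Let $n\ge d^2$. Consider increments in coordinate directions if $\Psi=\Psi_1$, and in all directions if $\Psi=\Psi_2$. Then:

a) $\|D^k\alpha_v\|\le C\eta$ for $2\le k\le p$, and the $q$'th absolute moment of an increment is at most $C_q\eta h$, for $q\ge1$ in cases A and C and for $q\ge2$ in case B;

b) $d\tau^2=\eta^2dr_0^{2p-2}/\nu^2$ in cases A and B, and $d\tau^2=\eta^2d^2/(4n)$ in case C;

c) family A is confusable for every batch procedure with budget $n$, and families B and C are confusable for every procedure with budget $n$.

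In case A, only a fraction $r_0$ of the streams carry information, and a batch procedure cannot concentrate its runs on them. In case B, every stream carries a little information. Case B also shows that a bound on moments above the second, as in condition (2.4) iii) of GLYNN (1989), cannot replace our first-moment hypothesis.

Confusability is proved by Assouad's method (see TSYBAKOV (2009)), in the sequential form used by ARIAS-CASTRO, CANDÈS and DAVENPORT (2013). Case C adapts the Gaussian linear examples of DUCHI et al. (2015). Perturbations that are a linear function times a radial function also appear in LOGINOV et al. (2026).

## 5. STOCHASTIC APPROXIMATION

Let $\Lambda$ be the closed unit ball, and suppose that $D^2\alpha\succeq\kappa I$ on $\Lambda$. Let $\theta^*$ minimize $\alpha$ over $\Lambda$. Runs outside $\Lambda$ remain permitted. Starting from $\theta_1=0$, consider the recursion
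$$\theta_{k+1}=\Pi_\Lambda\Big(\theta_k-\frac{2}{\kappa(k+1)}W_k\Big).\tag{5.1}$$
Here $\Pi_\Lambda$ is Euclidean projection, and $W_k$ is a copy of $\bar F$, $\bar H$ or $\bar G$ computed at $\theta_k$ from fresh streams.

(5.2) **THEOREM.** There is $\kappa_p>0$ with the following property. Fix $0<\kappa\le\kappa_p$. Restrict each class to systems with $D^2\alpha\succeq\kappa I$ on $\Lambda$, and replace the loss $|\hat g-\nabla\alpha(0)|^2$ by $|\hat\theta-\theta^*|^2$. Then Theorems 2.3 and 2.4 remain valid, with the rate in Theorem 2.3 a) replaced by its minimum with $1$. The constants may now also depend on $\kappa$, and the upper bounds are attained by (5.1).

By strong convexity, the lower bounds also hold for $E\alpha(\hat\theta)-\alpha(\theta^*)$ when $\hat\theta\in\Lambda$. The upper bounds hold for this criterion if, in addition, $\theta^*$ is interior and the Hessian is bounded by a constant.

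The proof also covers the system obtained by adding $|\theta|^2/4$ to case B, with $p=3$ and $\Psi=\Psi_2$. Its objective is globally strongly convex, with a bounded Lipschitz Hessian and an interior minimizer. The variance of $Y(\theta)-Y(\theta')$ is at most $|\theta-\theta'|$. These are the hypotheses of CAO et al. (2026) at their coupling order $1/2$. Their classical upper bound of order $d^2\varepsilon^{-5/4}$ is therefore sharp for small $\varepsilon$.

## APPENDIX

**Proof of Theorem 3.1.** Let $\chi_t(x,z)$ be the indicator of $t\in I(x,z)$. For all $x,x',z$,
$$\chi_t(x,x')\big[\chi_t(x,z)+\chi_t(x',z)\big]=\chi_t(x,x').\tag{A.1}$$
Let $X^B$ be obtained from $X$ by redrawing the coordinates in the node $B$. We claim that, for every node $B$ and all functions $g_t(x,z)$ symmetric in $x$ and $z$,
$$E\sum_{\text{trials at }B}\ \sum_{t\in J'}g_t(x,z)=\sum_tE\big[\chi_t(X,X^B)\,g_t(X,X^B)\big].\tag{A.2}$$
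On the left, $x$, $z$ and $J'$ are those of the trial in question. All sums are finite.

At the root, (A.2) is the definition of the first trial. Suppose it holds at $B$, and let $B'$ be a child of $B$. Put
$$\tilde g_t(x)=E\big[\chi_t(X,X^{B'})g_t(X,X^{B'})\mid X=x\big].$$
Given a trial at $B$, its offspring at $B'$ contribute $\sum_{t\in J'}[\tilde g_t(x)+\tilde g_t(z)]$ in expectation. The summand is symmetric, and $(X,X^B)$ is exchangeable. So the left side of (A.2) at $B'$ equals
$$2\sum_tE\big[\chi_t(X,X^B)\,\chi_t(X,X^{B'})\,g_t(X,X^{B'})\big],$$
where the two redrawings are independent.

Now $X^B$ depends on $X$ only through the coordinates outside $B$, and there $X$ and $X^{B'}$ agree. Hence exchanging $X$ and $X^{B'}$ preserves the law of $(X,X^{B'},X^B)$. We may therefore replace $2\chi_t(X,X^B)$ by $\chi_t(X,X^B)+\chi_t(X^{B'},X^B)$. Applying (A.1) gives (A.2) at $B'$.

For a), apply (A.2) at the leaf $\{i\}$ with $g_t(x,z)=\operatorname{sgn}[(x_i-z_i)(f(x)-f(z))]$. Redrawing changes the sign of $X_i$ with probability $1/2$, so
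$$ES_i=\tfrac12E\Delta_if(X)=E[X_if(X)].$$

For c), take $g_t=1$. The expected number of trials at $B$ with $J'$ nonempty is at most
$$E|f(X)-f(X^B)|\le\tfrac12\sum_{j\in B}E|\Delta_jf(X)|,$$
as is seen by redrawing the coordinates one at a time. Each such trial starts at most $2b$ others, and each trial costs one evaluation. The blocks at each of the depths $0,\dots,L-1$ partition the coordinates. Summing, and adding the two initial evaluations, gives c).

For b), note that $|S_i|\le T$, where $T$ is the sum of $|J'|$ over all trials at the leaf $\{i\}$. Expand $T^2$ as a sum over ordered pairs of these trials. Since $|J'|^2\le\sum_{t\in J'}|f(x)-f(z)|$, identity (A.2) bounds the expected diagonal contribution by $\frac12E[\Delta_if(X)^2]$.

Two distinct trials at this leaf have a last common ancestor. It is a trial at one of the $L$ nodes $B$ above the leaf. Fix such a node, and let $B'$ be its child containing $i$. Consider a trial $(B',x,\mathbb Z)$ together with its descendants. Let $m_t(x)$ be the expected number of them that are at the leaf $\{i\}$ and have $t\in J'$, and put $m=\sum_tm_t$. The fate of $t$ does not depend on the other elements of $J$. So for a trial $(B',x,J)$, the corresponding expectation is $m_t(x)$ if $t\in J$ and zero otherwise.

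Given a trial at $B$, its two offspring at $B'$ evolve independently. The pairs that separate at this trial thus contribute, in conditional expectation,
$$2\sum_{t,t'\in J'}m_t(x)m_{t'}(z)\le\sum_{t\in J'}\big[m_t(x)m(z)+m_t(z)m(x)\big].$$
By (A.2) and $\chi_t\le1$, the total expected contribution of $B$ is at most $2E[m(X)m(X^B)]$.

Write $X_{-B}$ for the coordinates outside $B$. Apply (A.2) with $g_t=1$ to the subtree rooted at $B'$, with $X_{-B'}$ held fixed. This gives
$$E[m(X)\mid X_{-B'}]=\tfrac12E\big[|\Delta_if(X)|\,\big|\,X_{-B'}\big].$$
The same identity follows with $X_{-B}$ in place of $X_{-B'}$. Since $X$ and $X^B$ are conditionally i.i.d. given $X_{-B}$, Jensen's inequality yields
$$2E[m(X)m(X^B)]=2E\big[(E[m(X)\mid X_{-B}])^2\big]\le\tfrac12E[\Delta_if(X)^2].$$
Adding the contributions of the $L$ nodes and of the diagonal proves b). ∎

**Proof of Corollary 3.2.** We have $E\lfloor y+U\rfloor=y$. Suppose $|y-y'|=k+u$, with $k$ an integer and $0\le u<1$. The rounded values then differ by $k+1$ with probability $u$, and by $k$ otherwise. Their absolute difference therefore has mean $|y-y'|$ and second moment at most $|y-y'|^2+|y-y'|$.

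By (2.1) ii) and iii), it follows that $E|\Delta_if(X)|\le2s$ and $E[\Delta_if(X)^2]\le4s$. Now apply Theorem 3.1 conditionally on $Y$ and $U$. ∎

**Proof of the upper bounds in Theorems 2.3 and 2.4.** Suppose an estimator $W$ has bias of norm at most $\beta$, satisfies $E|W|^2\le V$, and uses at most $K$ runs in expectation. If $n\ge K$, average $\lfloor n/K\rfloor$ independent copies. If $n<K$, report zero and use $|\nabla\alpha|\le\beta+\sqrt V$. In either case the budget is $n$, and the mean square error is at most
$$2\beta^2+2VK/n.\tag{A.3}$$

*Coordinate differences.* By Taylor's theorem, $EF_i(s)$ is within $s^{p-1}$ of a polynomial of degree at most $p-2$ with constant term $\partial_i\alpha(\theta)$. Thus, on $\mathcal V$ and for $s\le1/p$, the estimator $\bar F(s)$ has
$$\beta^2\le Cds^{2p-2},\qquad V\le Cd/s,\qquad K\le pd.$$
Taking $s=(d/n)^{1/(2p-1)}/p$ gives $R_b(\mathcal V)\le Cd(d/n)^\gamma$.

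*The bias of $\bar H$ and $\bar G$.* Let $M(s)=E[X\alpha(\theta+sX)]/s$ and $r=s\sqrt d$. We show that
$$|\bar M(s)-\nabla\alpha(\theta)|\le Cr^{p-1}.\tag{A.4}$$
Write $\alpha(\theta+y)=P(y)+Q(y)$, where $P$ is the Taylor polynomial of degree $p-1$. The contribution of $P$ to $M(s)$ is a polynomial in $s$ of degree at most $p-2$, with constant term $\nabla\alpha(\theta)$. Extrapolation returns this constant term.

On the cube $[-s,s]^d$ we have $|\nabla Q|\le r^{p-1}$ and $|\partial_i^2Q|\le r^{p-2}$. The quantity $E[X_iQ(sX)]/s$ is the expected average of $\partial_iQ$ along the edge of the cube through $sX$ in direction $i$. It therefore differs from $E\partial_iQ(sX)$ by at most $2sr^{p-2}$. Hence
$$|E[XQ(sX)]|/s\le r^{p-1}+2s\sqrt d\,r^{p-2}=3r^{p-1}.$$
Applying this at $s,2s,\dots,(p-1)s$ proves (A.4).

*Simultaneous perturbation.* On $\mathcal V^\circ$ and for $r\le1/p$, the estimator $\bar H(s)$ has $V\le Cdr/s^2=Cd^2/r$ and $K\le p$. Taking $r=(d^2/n)^{1/(2p-1)}/p$ gives $R_b(\mathcal V^\circ)\le C(d^2/n)^\gamma$. The other upper bounds in Theorem 2.3 follow from $R\le R_b$ and the inclusions among the classes.

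*The branching estimator.* Take $r=(Ld^{3/2}/n)^{1/(2p-1)}/(2p)$. Since $L\le d$ and $n\ge d^2$, we have $s=r/\sqrt d\le1/(2p)$. Corollary 3.2 therefore applies to each term of $\bar G(s)$, and gives
$$V\le CLd/s,\qquad K\le C(1+bLds).$$
By (A.3) and (A.4),
$$R(\mathcal D)\le C\Big(r^{2p-2}+\frac{Ld^{3/2}}{nr}+\frac{bL^2d^2}{n}\Big).$$
Since $b\le2d^{1/L}$, this is the upper bound of Theorem 2.4. ∎

**Two facts used for the examples.** First, let $\varphi(y)=\sqrt{1+|y|^2}$, so that $\Psi_2=\nabla\varphi$. Then
$$\|D^k\varphi\|\le C\qquad(1\le k\le p+1),\tag{A.5}$$
uniformly in $d$. Indeed, $D^k\varphi(y)[u_1,\dots,u_k]$ depends only on the restriction of $\varphi$ to the span of $y,u_1,\dots,u_k$. This span has dimension at most $p+2$, and in a fixed dimension all derivatives of $\varphi$ of positive order are bounded. We also have $|\Psi_2|\le1$ and $\|D\Psi_2\|\le1$.

Second, let $v^j$ denote $v$ with its $j$'th sign reversed. Let $P_v$ be the law of any record from which the output of a procedure can be computed, and write $\mathrm{KL}$ for Kullback–Leibler divergence. Then (4.1) holds provided that
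$$\sum_{j=1}^d\mathrm{KL}(P_v,P_{v^j})\le d/2\qquad\text{for every }v.\tag{A.6}$$
To see this, use $(y-t)^2+(y+t)^2\ge2t^2$ to obtain
$$E_v(\hat g_j-tv_j)^2+E_{v^j}(\hat g_j+tv_j)^2\ge2t^2\big(1-\mathrm{TV}(P_v,P_{v^j})\big).$$
By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and (A.6), the average over $j$ of these total variation distances is at most $1/2$. Sum over $j$ and average over $v$.

Our records consist of the procedure's own randomization, followed by the data revealed at each run. We pad them with blanks after the procedure stops. By the chain rule, the divergence of two records is the expected sum of the conditional divergences of the successive runs.

**Proof of Proposition 4.2.** The condition $n\ge d^{p+1}$ gives $r\le d^{-1/2}$. Hence $|r^p\langle v,\Psi_2\rangle|\le r^2\sqrt d\le r$, and
$$\frac{\eta r}{\Omega_r\sqrt d}\le\lambda_v\le\frac{3\eta r}{\Omega_r\sqrt d}.\tag{A.7}$$
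If $W$ is uniform in the unit ball, then
$$\alpha_v(\theta)=\frac{\eta}{\sqrt d}\Big(2r+r^pE\langle v,\Psi_2(\theta/r+W)\rangle\Big).$$
By (A.5), $\|D^k\alpha_v\|\le C\eta r^{p-k}\le C\eta$ for $2\le k\le p$. On the unit sphere $\Psi_2(y)=y/\sqrt2$, so the divergence theorem gives $ED\Psi_2(W)=I/\sqrt2$. Thus $\tau=\eta r^{p-1}/\sqrt{2d}$, which is b).

Let $\omega_d$ be the volume of the unit ball. The inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ gives
$$\omega_{d-1}/\omega_d\le\sqrt{(d+1)/(2\pi)}\le\sqrt d.$$
Consider the balls of radius $r$ about $\theta$ and $\theta+he$. Each line parallel to $e$ meets their symmetric difference in length at most $2h$. The symmetric difference therefore has volume at most $2h\omega_{d-1}r^{d-1}\le2h\sqrt d\,\Omega_r/r$.

By (A.7), the number of points in the symmetric difference is Poisson with mean at most $6\eta h\le1$. This number bounds the absolute increment, and its first two moments are at most $12\eta h$. This proves a).

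For c), let each run reveal the locations of all points of its stream in the ball being examined. Given the record so far, the points of the streams in their unexamined regions form independent Poisson processes with intensity $\lambda_v$. This follows by induction on the number of runs, since each ball is determined by the earlier record and a Poisson process is independent over disjoint sets.

A run thus reveals a Poisson process on a known set $A$ of volume at most $\Omega_r$. The divergence between Poisson processes on $A$ with intensities $\lambda$ and $\lambda'$ is
$$\int_A\Big(\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big)\le\int_A\frac{(\lambda-\lambda')^2}{\lambda'}.$$
Since $|\Psi_2|\le1$,
$$\sum_j(\lambda_v-\lambda_{v^j})^2\le\frac{4\eta^2r^{2p}}{\Omega_r^2\,d}.$$
Together with (A.7), this bounds the sum over $j$ of the conditional divergences of one run by $4\eta r^{2p-1}/\sqrt d$. The left side of (A.6) is therefore at most $4\eta nr^{2p-1}/\sqrt d\le d/2$. ∎

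**Proof of Proposition 4.4.** Since $n\ge d^2$, all three cases have $r\le1$, $\mu\nu\le1$ and $a\rho\mu\nu\le r^p$. The objective is
$$\alpha_v(\theta)=\eta a\rho\mu\langle v,\Psi(\theta/r)\rangle.$$
As $D\Psi(0)=I$, we get $\tau=\eta a\rho\mu/r$, which is b).

For $2\le k\le p$ we have $\|D^k\langle v,\Psi\rangle\|\le C\nu$. For $\Psi_2$ this follows from (A.5). For $\Psi_1$ the derivative is a diagonal tensor with entries in $[-1,1]$, so its norm is at most $1$ by the Cauchy–Schwarz inequality. Hence $\|D^k\alpha_v\|\le C\eta r^{p-k}\le C\eta$.

For a permitted direction $e$ and any $h>0$, put $w=\Psi((\theta+he)/r)-\Psi(\theta/r)$. Then $|w|\le2\min(1,h/r)$ and $|\langle v,w\rangle|\le\nu|w|$. (For $\Psi_1$, the vector $w$ has at most one nonzero entry.) Thus $\langle Z+\mu v,w\rangle$ is normal, with standard deviation $|w|$ and mean at most $|w|$ in absolute value. For $q\ge1$ it follows that
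$$E|Y(\theta+he)-Y(\theta)|^q\le C_q\eta^qa^q\rho\,h/r.$$
The factor $a^q\rho/r$ equals $1$ in cases A and C, and $r^{q/2-1}$ in case B. This proves a).

For c), reveal $\xi$ at the first run on each stream. Its law does not depend on $v$. Runs on a stream with $\xi=0$ reveal nothing further.

For a run on a stream with $\xi=1$, take the component of $\Psi(\theta/r)$ orthogonal to the vectors already used on that stream. If this component vanishes, the output is already known. Otherwise, normalize it to a unit vector $u$. The run is then equivalent to observing $\langle Z+\mu v,u\rangle$.

Orthogonal components of a standard normal vector are independent. By induction on the runs, the conditional law of this observation is therefore $N(\mu\langle v,u\rangle,1)$. Its conditional divergence under $v$ and $v^j$ is $2\mu^2u_j^2$, and these sum over $j$ to $2\mu^2$.

The left side of (A.6) is thus at most $2\mu^2$ times the expected number of runs on streams with $\xi=1$. In cases B and C this is at most $2\mu^2n=d/2$. For a batch procedure, the number of runs on a stream is independent of that stream's $\xi$. In case A we therefore obtain the bound $2\mu^2\rho n=d/2$. ∎

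**Completion of the proofs of Theorems 2.3 and 2.4.** Choose $\eta$, depending only on $p$, so small that the bounds in part a) of Propositions 4.2 and 4.4 imply the corresponding parts of (2.1). Apply (4.1) with $t=\tau$.

Cases A and B with $\Psi_1$ show that $R_b(\mathcal D)$ and $R(\mathcal V)$, respectively, are at least $cd(d/n)^\gamma$. With $\Psi_2$, they show that $R_b(\mathcal D^\circ)$ and $R(\mathcal V^\circ)$ are at least $c(d^2/n)^\gamma$. Since $R\le R_b$, Theorem 2.3 follows.

Case C with $\Psi_2$ gives $R(\mathcal D^\circ)\ge cd^2/n$. Observe that
$$\frac{d^2/n}{(d^{3/2}/n)^\gamma}=\Big(\frac{d^{p+1}}{n}\Big)^{1/(2p-1)}.\tag{A.8}$$
So case C proves the lower bound of Theorem 2.4 when $n\le d^{p+1}$. For larger $n$, Proposition 4.2 gives $R(\mathcal D^\circ)\ge c(d^{3/2}/n)^\gamma$, and this is then the larger term.

For part a) of Theorem 2.4, take $L=\min\{d,\lceil(2p-1)/\delta\rceil\}$. Then $d^{1/L}\le2d^{\delta/(2p-1)}$, and (A.8) bounds the second term of the upper bound by a constant times the first. For part b), take $L=\lceil\log_2(d+1)\rceil$, which satisfies $L\le d$ and $d^{1/L}\le2$. ∎

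**Proof of Theorem 5.2.** The bounds $\beta$, $V$ and $K$ obtained above are uniform in $\theta$. For $\theta\in\Lambda$, strong convexity and the optimality of $\theta^*$ give
$$\langle\nabla\alpha(\theta),\theta-\theta^*\rangle\ge\kappa|\theta-\theta^*|^2.$$
Let $u_k=E|\theta_k-\theta^*|^2$ and $\sigma_k=2/(\kappa(k+1))$. Projection does not increase the distance to $\theta^*$, and $2\beta y\le\kappa y^2+\beta^2/\kappa$. Hence
$$u_{k+1}\le(1-\kappa\sigma_k)u_k+\sigma_k\beta^2/\kappa+\sigma_k^2V.$$
Multiply by $k(k+1)$ and sum over $1\le k\le N$ to get
$$u_{N+1}\le\kappa^{-2}\big(\beta^2+4V/(N+1)\big).$$
Take $N=\lfloor n/K\rfloor$. If $N=0$, use $\kappa|\theta_1-\theta^*|\le|\nabla\alpha(\theta_1)|\le\beta+\sqrt V$ instead. In both cases we recover (A.3) up to a factor $2/\kappa^2$. The loss is also at most $4$. With $\bar F$ or $\bar H$, the recursion is a batch procedure. All the upper bounds follow.

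For the lower bounds, use (A.5) to choose $0<c_0\le1/2$ such that $f_0=c_0\varphi$ has $\|D^kf_0\|\le1/2$ for $1\le k\le p$. Put $\kappa_p=c_0/6$. Since $D^2\varphi\succeq2^{-3/2}I$ on $\Lambda$,
$$2\kappa_pI\preceq D^2f_0\preceq\tfrac12I\quad\text{on }\Lambda.\tag{A.9}$$
In each example, decrease $\eta$ until $2Y$ belongs to the relevant class and $\|D^2\alpha_v\|\le\kappa_p$. The deterministic system $2f_0$ belongs to $\mathcal D^\circ$. By the triangle inequality, $f_0+Y$ then belongs to the relevant class too. Its objective $A_v=f_0+\alpha_v$ satisfies $\kappa_pI\preceq D^2A_v\preceq I$ on $\Lambda$. Adding a known function to the outputs does not affect confusability.

For every signed permutation matrix $O$, we have $A_{Ov}(O\theta)=A_v(\theta)$. The minimizer over $\Lambda$ is unique. For $v=(1,\dots,1)$ it is therefore fixed by all permutations, and so is a multiple of $v$. Applying sign changes, we find that $\theta_v^*=-t^*v$ with $t^*$ independent of $v$.

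On $|t|\le d^{-1/2}$, the convex function $t\mapsto A_v(-tv)$ has derivative $-d\tau$ at zero and second derivative at most $d$. Hence $t^*\ge\min(\tau,d^{-1/2})$. Apply (4.1) to $-\hat\theta$ with $t=t^*$. The worst-case error is at least $\frac12\min(1,d\tau^2)$, which gives all the lower bounds.

Finally, the bound on $t^*$ used only that $f_0$ is radial and satisfies (A.9). It therefore also applies to $f_0=|\theta|^2/4$. In case B with $\Psi_2$, the second-moment bound was proved for every $h>0$. Moreover $D^2A_v\succeq I/4$ everywhere, so $|\theta_v^*|\le4\tau\sqrt d\le4\eta<1$. This justifies the last paragraph of Section 5. ∎
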